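# The Complexity of Learning Completely Separable Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A preference on a combinatorial domain is completely separable if every set of attributes is preferentially independent of the others. On finite domains this classical condition does not imply an additive utility. We show that deciding whether a set of examples is compatible with it is NEXP-complete. Nevertheless, completely separable preferences can be learned passively in polynomial time under every product distribution, from a number of noisy comparisons that is linear in the number of attributes. Polynomial learnability extends to conditional preferences over a given graph of bounded treewidth. It fails for arbitrary distributions, and it fails if only single attributes are assumed independent.

## 1 Introduction

Suppose that we watch a traveller choose hotel rooms. Other things being equal, she prefers a sea view to no view, breakfast to no breakfast, and the town centre to the suburbs. This does not tell us whether she would give up breakfast for the view. If we see her do so in a central hotel, we would like to predict that she will also do so in a suburban one. The prediction assumes that her preferences over the *pair* of attributes do not depend on the third. When this holds for all sets of attributes, the preference is *completely separable*, or the attributes are *mutually preferentially independent* [Bradley *et al.*, 2005].

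Lang and Mengin [2009] asked how to tell from observed comparisons whether a user's preference may be separable, and how to learn it. They treated the independence of single attributes, as expressed by separable CP-nets, and proved that compatibility with the examples is NP-complete. A separable CP-net on $n$ binary attributes, however, orders at most a fraction $2(3/4)^n$ of the pairs of alternatives. Nearly every choice involves a trade-off, on which it is silent.

One can predict trade-offs by postulating an additive utility. For continuous preferences on connected domains with at least three essential attributes, complete separability justifies this [Debreu, 1960]. On finite domains it does not [Kraft *et al.*, 1959]. Two questions therefore remain. Can complete separability be tested on data? Is it enough, with no numerical model, to predict the user's choices?

The answers point in opposite directions. Testing is NEXP-complete (Theorem 1), hence unconditionally outside NP. Prediction is feasible: when attribute values are drawn independently, a polynomial-time algorithm reaches error $\varepsilon$ from $nd\cdot\mathrm{poly}(1/\varepsilon)$ comparisons, where $d$ bounds the domain sizes (Theorem 3). It tolerates random response noise, and also adversarial corruption at a rate independent of $n$.

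Section 2 states the problem. Section 3 deals with exact compatibility. Section 4 gives a simple learning algorithm, which also handles preferential dependencies (Theorem 2), and shows that our hypotheses cannot be dropped. Section 5 makes the algorithm robust and its sample size linear. Sections 6 and 7 discuss related and further work.

## 2 The problem

There are $n$ attributes, each with at most $d$ values, and $D$ is the set of alternatives. We write $x_S$ for the restriction of $x\in D$ to a set $S$ of attributes. A *preference* is a complete preorder $\succeq$ on $D$, with strict part $\succ$.

**Definition 1** *Let $S$ and $B$ be disjoint sets of attributes. Then $S$ is* independent given *$B$ if, for all assignments $a,a'$ to $S$ and $b$ to $B$, the truth of $abz\succeq a'bz$ does not depend on the assignment $z$ to the remaining attributes. The preference is:*

- attribute-wise separable *if every singleton is independent given $\emptyset$;*
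- completely separable *if every set is independent given $\emptyset$;*
- $G$-separable, *for an undirected graph $G$ on the attributes, if every set $S$ is independent given its neighbours outside $S$.*

Lang and Mengin's strong separability asks for an attribute-wise separable linear order containing the examples. Complete separability is $G$-separability for the graph without edges. Every sum of utilities on the cliques of $G$ defines a $G$-separable preference, but there are others.

**Example 1** *[Kraft et al., 1959] Write alternatives over five binary attributes as sets. The examples $4\succ13$, $23\succ14$, $15\succ34$ and $134\succ25$ belong to a completely separable linear order. No additive utility fits them, since each attribute occurs equally often on the left and on the right.*

For learning, an example consists of two alternatives $x,y$, drawn independently from an unknown distribution $\mu$, and a label $Y\in\{0,1\}$ which is 1 if $x$ is chosen. Examples are independent. The user has an unknown *response model* $p:D^2\to[0,1]$ satisfying

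$$p(x,y)+p(y,x)=1,\qquad x\succeq x'\ \Rightarrow\ p(x,y)\ge p(x',y).$$

This covers noiseless answers, answers flipped with a fixed probability below $1/2$, and Bradley–Terry or Thurstone noise on any utility representing $\succeq$. The labels have *corruption* at most $\eta$ if $\mathbb E\,|\Pr(Y=1\mid x,y)-p(x,y)|\le\eta$. Corruption also accounts for users who are only approximately separable.

The learner outputs an efficiently computable score $u:D\to\mathbb R$. Its error is

$$\mathrm{err}(u)=\mathbb E\big[(2p(x,y)-1)^+\;\mathbf 1\{u(x)\le u(y)\}\big].$$

Without noise, this is the probability that $x\succ y$ but $u(x)\le u(y)$. We bound the expected error; Markov's inequality then gives the usual PAC guarantee.

Call a function $h$ *monotone* if $x\succeq x'$ implies $h(x)\ge h(x')$. Our algorithms estimate the *Borda score* $f(x)=\mathbb E_y\,p(x,y)$, which is monotone. The function $r(x)=\mathbb E[Y\mid x]$ satisfies $\|r-f\|_2^2\le\|r-f\|_1\le\eta$, where norms are taken under $\mu$.

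**Lemma 1** $\mathrm{err}(u)\le 8\,\|u-f\|_1^{1/2}$.

*Proof:* Let $e=\|u-f\|_1$ and $t>0$. If $p(x,y)>1/2$, then $x\succ y$ and $f(x)\ge f(y)$. The pairs with $f(x)-f(y)>t$ and $u(x)\le u(y)$ have probability at most $2e/t$. Every other pair contributing to the error lies in $I\times I$ for one of the sets $I=f^{-1}([kt,(k+2)t))$, $k\in\mathbb N$.

For $x,x'\in I$, the function $p(x,\cdot)-p(x',\cdot)$ has constant sign, so its $L_1$ norm is $|f(x)-f(x')|\le2t$. Its absolute value therefore averages at most $2t/\mu(I)$ over $I$. The same holds for the second argument of $p$. Since $p$ averages $1/2$ over $I\times I$, the average of $|p-1/2|$ there is at most $4t/\mu(I)$. By symmetry, this is also the average of $(2p-1)^+$.

Thus $I$ contributes at most $4t\mu(I)$, and $\mathrm{err}(u)\le 8t+2e/t$. Minimize over $t$. ■

## 3 Exact compatibility

Let the attributes be binary, and let $T=\{-1,0,1\}^n$. Complete separability says that the comparison of $x$ with $y$ depends only on $x-y\in T$. Call this vector *positive* if $x\succ y$. Whenever $v,w,v+w\in T$, there are alternatives with $x-y=v$ and $y-z=w$. By transitivity:

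(∗) *If the sum of two positive vectors lies in $T$, it is positive. The same holds for non-positive vectors.*

Conversely, it is enough to choose signs inside a subspace.

**Lemma 2** *Let $L$ be a subspace of $\mathbb R^n$. Give a sign $\pm$ to every nonzero vector of $L\cap T$, so that opposite vectors have opposite signs and no three vectors of the same sign sum to zero. Then some completely separable linear order induces these signs.*

*Proof:* Take a linear map $\rho:\mathbb R^n\to\mathbb R^n$ with kernel $L$. Give $v\in T\setminus L$ the sign of the first nonzero entry of $\rho(v)$. Three positive vectors summing to zero would all lie in $L$, which is excluded. So "$x-y$ is positive" defines a tournament without 3-cycles, that is, a linear order. ■

**Theorem 1** *Deciding whether a set of examples $x\succ y$ is contained in a completely separable preference is* NEXP*-complete. This holds for binary attributes, whether or not indifference is allowed, and even if the local preference on each attribute is given.*

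*Proof:* For membership, guess the relation on $D$ and check it. For hardness, we make polynomially many examples impose exponentially many clauses.

*The source problem.* Consider clauses made of literals $\pm P(\xi_1,\dots,\xi_k)$, where each argument is 0, 1 or a variable, and no variable is repeated within a literal. We ask whether some truth assignment to the ground atoms satisfies all ground instances over $\{0,1\}$.

This is NEXP-hard, by reduction from tiling the $2^k\times2^k$ torus, with $k$ in unary and some tiles prescribed [Börger *et al.*, 1997, Section 6.1]. Use a symbol of arity $2k$ for each tile. One clause says that every cell carries a tile, and unit clauses give the prescribed tiles. Binary clauses forbid incompatible neighbours, consecutive coordinates being described by the patterns $(\xi01^j,\xi10^j)$, for $0\le j<k$, and $(1^k,0^k)$.

For each literal occurrence $\pm P(\cdot)$, take fresh symbols $P',P''$. Replace the occurrence by $P'(\cdot)$, and add the clauses $\neg P'(\xi)\vee P''(\xi)$ and $\neg P''(\xi)\vee\pm P(\xi)$, where $\xi$ is a tuple of distinct variables. Then add to each clause $c$ a fresh positive nullary literal $O_c$, its *dummy*, which is required to be false. Satisfiability is unchanged, and now:

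(†) *No symbol occurs twice in a clause. Two symbols share at most one clause. Symbols that pairwise share clauses all occur in one clause.*

Let $\epsilon_{cP}=\pm1$ be the sign of $P$ in $c$.

*The vectors.* We use a coordinate $t_P$ for each symbol $P$, and coordinates $z_{i0},z_{i1}$ for each argument position $i$ of each symbol. Positions of different symbols are distinct. The unit vectors are $e_P,e_{i0},e_{i1}$. Identify the ground atom $P(a)$ with $e_P+\sum_i e_{i,a_i}$, and its negation with the opposite vector. The *root* of $c$ is

$$R_c=\sum_{P\in c}\epsilon_{cP}\,e_P-\sum_{i\text{ in a negative literal of }c}(e_{i0}+e_{i1}).$$

Fix a ground instance of $c$. To *fill* a position $i$ that has value $b$, add $e_{ib}$ if its literal is positive, and $e_{i,1-b}$ otherwise. Filling all positions turns $R_c$ into the sum of the literals of the instance. The *required* vectors are:

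- (a) the vectors $e_{ib}$;
- (b) the sums of any subset of the literals of an instance;
- (c) the roots, with any subset of positions filled according to an instance.

*The attributes.* For a position $i$ of $P$, a clause $c$ containing $P$, and a non-dummy symbol $Q$, define the linear forms

$$s_i=z_{i0}+z_{i1}-t_P,\qquad \alpha_Q=t_Q-\sum_{c'\ni Q}\epsilon_{c'Q}\,t_{O_{c'}},\qquad 
\chi^c_{ib}=\begin{cases}z_{ib}&\text{if }\epsilon_{cP}=1,\\ z_{i,1-b}-t_P&\text{if }\epsilon_{cP}=-1.\end{cases}$$

Create one attribute for each of the following forms:

- (F1) every coordinate, and every $z_{i1}-z_{i0}$;
- (F2) $\epsilon t_P+\epsilon't_Q$, for $P\ne Q$ and $\epsilon,\epsilon'=\pm1$, unless some clause contains $P,Q$ with signs $(\epsilon,\epsilon')$ or $(-\epsilon,-\epsilon')$;
- (F3) $s_i+\alpha_Q$ and $s_i-\alpha_Q$, for all $i$ and all non-dummy $Q$;
- (F4) $\chi^c_{ib}+\chi^c_{j,1-b}$, for $b\in\{0,1\}$, when $i\neq j$ carry the same variable in $c$; and $\chi^c_{i,1-b}+t_{O_c}$ when $i$ carries the constant $b$ in $c$.

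Evaluating these $n$ forms identifies our coordinate space with a subspace $L$ of $\mathbb R^n$. Then $K=L\cap T$ consists of the vectors on which every form is $0$ or $\pm1$.

All required vectors lie in $K$. This is immediate for (F1) and (F2). For (F3), $\alpha_Q$ vanishes on (a) and (c), where $|s_i|\le1$, while $s_i$ vanishes on (b), where $|\alpha_Q|\le1$. For (F4), on a required vector coming from $c$, the form $\chi^c_{ib}$ is 1 if the literal of $i$ is present with $i$ filled by $b$, and 0 otherwise. On any other required vector, (†) shows that at most one of the two terms is nonzero, and that term is $\pm1$.

*The examples* state that the vectors $e_{ib}$, $-e_{O_c}$ and $R_c$ are positive. They lie in $T$, so each is the difference of two alternatives. The construction takes polynomial time.

*From a preference to an assignment.* Suppose that a completely separable preference contains the examples. Make a ground atom true if it is a positive vector. The dummies are then false. Filling positions one at a time and using (∗), we see that the sum of the literals of any instance is positive. If no literal of the instance were positive, adding them one at a time would contradict (∗). So some literal is positive, and hence true.

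*From an assignment to a linear order.* Fix a satisfying assignment. The *type* of a vector is its $t$-part. By (F1), (F2) and (†), every nonzero type in $K$ is $\pm\tau_I$, where $I$ is a nonempty set of symbols of a clause $c$ and $\tau_I=\sum_{P\in I}\epsilon_{cP}e_P$. Call the type *full* if $I$ is all of $c$, and *proper* otherwise.

If $\tau_I$ is proper, then $\alpha_Q(\tau_I)=\epsilon_{cQ}(\mathbf 1_{Q\in I}-\mathbf 1_{O_c\in I})$ is $\pm1$ for some non-dummy $Q\in c$. So (F3) forces every $s_i$ to vanish. With (F1), this shows that a vector of $K$ of type $\tau_I$ is a sum of ground literals, one for each symbol of $I$. Also, by (F4), if a vector of $K$ of full type $\tau_c$ is a sum of ground literals, one per symbol, these form an instance of $c$.

Choose signs as follows, giving opposite vectors opposite signs.

- A vector of type 0 has the sign of its first nonzero coordinate.
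- A vector of full type $\tau_c$ is positive.
- A vector of proper type $\tau_I$ is positive if and only if one of its literals is true.

This is consistent: $I$ determines $c$ when $|I|\ge2$, and a single literal is positive exactly when it is true. All the examples are positive. By Lemma 2, it remains to show that nonzero $u,v,w\in K$ with $u+v+w=0$ do not all have the same sign.

If two have type 0, then all three do, and the claim is clear.

If exactly one has type 0, the other two have opposite types. If these are full, their signs are opposite. They cannot be proper: on the difference of two distinct vectors of the same proper type, some $z_{i1}-z_{i0}$ equals $\pm2$.

If none has type 0, every symbol involved occurs in exactly two of the three types. So any two of these symbols occur in a common type, and by (†) they all lie in one clause. Up to permutation and global negation, the types of $u,v,w$ are then $\tau_I,\tau_J,-\tau_{I\cup J}$, with $I,J$ disjoint. Now $u+v$ is positive if and only if $u$ or $v$ is. This holds by definition if $I\cup J$ is proper. If it is full, $u+v$ is positive and is a satisfied instance, so $u$ or $v$ is positive. In both cases, $u$, $v$ and $w=-(u+v)$ do not all have the same sign.

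Finally, list every form twice. Then no unit vector of $\mathbb R^n$ lies in $L$. The local preferences produced by Lemma 2 depend only on $\rho$, so they can be computed in advance and added to the examples. ■

For attribute-wise separability, in contrast, the problem is in P once the local preferences are given [Lang and Mengin, 2009]. Since the given local preferences can be normalized to $1\succ0$, Theorem 1 also shows that extending comparisons of events to a qualitative probability order, in de Finetti's sense, is NEXP-complete.

## 4 Learning from random examples

Theorem 1 rules out learning by searching for a compatible preference. Instead, we summarize larger and larger sets of attributes by a single number.

Call $(S,B)$ a *cut* if $S$ is independent given $B$ and, under $\mu$, $x_S$ is probabilistically independent of the remaining attributes given $x_B$. The next lemma says that a summary of $S$ which predicts its average effect retains nearly everything that matters about $S$.

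**Lemma 3** *Let $(S,B)$ be a cut, $h$ a monotone function, $g=\mathbb E[h\mid x_{S\cup B}]$, and $\varphi$ a function of $x_{S\cup B}$. Obtain $x'$ from $x\sim\mu$ by redrawing $x_S$ conditionally on $(x_B,\varphi)$. Then $x'\sim\mu$ and*

$$\mathbb E|h(x)-h(x')|=\mathbb E|g(x)-g(x')|.$$

*This is at most $2\|g-u\|_1$ for every function $u$ of $(x_B,\varphi)$. It is also at most $\sqrt{2\operatorname{Var}g}$.*

*Proof:* Given $x_B=b$, the pair $(a,a')=(x_S,x'_S)$ is independent of the remaining attributes $z$. By preferential independence, $h(abz)-h(a'bz)$ is nonnegative for all $z$ or nonpositive for all $z$. So averaging over $z$ commutes with taking the absolute value. The first bound follows from $u(x)=u(x')$. The second follows from $\mathbb E(g(x)-g(x'))^2=2\,\mathbb E\operatorname{Var}(g\mid x_B,\varphi)$. ■

For a function $\varphi$ of $x$, the *table* of $\varphi$ assigns to each value of $\varphi$ the average label of the examples having that value, or 0 if there are none. If $\varphi$ has $N$ values and we use $s$ examples, then

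$$\mathbb E\,\big\|\text{table}-\mathbb E[Y\mid\varphi]\big\|_2^2\le 2N/s.\tag{1}$$

Indeed, a value of probability $q$ that is seen $k$ times has mean squared error at most $2/(k+1)$, and $\mathbb E[1/(k+1)]\le1/(sq)$.

Fix an integer $b$. An *estimate on* a set $U$ is a function $u$ of $x_U$ with values in $\{0,1/b,\dots,1\}$. Its *deviation* is $\mathrm{dev}(u)=\|u-\mathbb E[f\mid x_U]\|_1$.

**Lemma 4** *Let $S_1,S_2,K$ be disjoint. For $j=1,2$, let $(S_j,B_j)$ be a cut with $B_j\subseteq K$, and let $u_j$ be an estimate on $S_j\cup B_j$. Compute the table of $\varphi=(u_1,u_2,x_K)$ from $s$ fresh examples, and round it down to multiples of $1/b$. The result $u$ is an estimate on $U=S_1\cup S_2\cup K$, and*

$$\mathbb E\,\mathrm{dev}(u)\le2\,\mathrm{dev}(u_1)+2\,\mathrm{dev}(u_2)+\gamma,\qquad \gamma=\eta+\frac1b+(b+1)\sqrt{2d^{|K|}/s}.$$

*Either cut, or both, may be omitted, together with the corresponding terms.*

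*Proof:* Redraw $x_{S_1}$ given $(x_{B_1},u_1)$, and then $x_{S_2}$ given $(x_{B_2},u_2)$. Call the result $x''$. By Lemma 3, $\mathbb E|f(x)-f(x'')|\le2\,\mathrm{dev}(u_1)+2\,\mathrm{dev}(u_2)$.

Given $x_K$, the parts $x_{S_1}$, $x_{S_2}$ and the attributes outside $U$ are mutually independent. Hence the law of $x''$ given $x_U$ is $\mu$ conditioned on the value $\varphi(x)$. By Jensen's inequality,

$$\big\|\mathbb E[f\mid x_U]-\mathbb E[f\mid\varphi]\big\|_1\le\mathbb E|f(x)-f(x'')|.$$

Replacing $f$ by $Y$ costs at most $\eta$. Rounding and (1) give the other terms of $\gamma$. ■

Say that $\mu$ is *Markov* for $G$ if every $x_S$ is independent of the remaining attributes given the neighbours of $S$. Product distributions are Markov for every graph.

**Theorem 2** *Given a tree decomposition of $G$ of width $w$, every $G$-separable preference can be learned to expected error $\varepsilon$, under every distribution that is Markov for $G$, in time $\mathrm{poly}(n,d^{w+1},1/\varepsilon)$. This holds for all response models and for $\eta\le\varepsilon^2/(2n)^C$, where $C$ is an absolute constant.*

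*Proof:* In polynomial time, the decomposition can be made rooted and binary, with width at most $3w+2$ and depth $H=O(\log n)$ [Bodlaender and Hagerup, 1998]. For a node $v$ with bag $K_v$, let $U_v$ be the union of the bags at or below $v$. Let $B_v$ be the intersection of $K_v$ with the parent's bag, and let $S_v=U_v\setminus B_v$.

The neighbours of $S_v$ lie in $B_v$, so $(S_v,B_v)$ is a cut. Moreover, $U_v$ is the disjoint union of $K_v$ and the sets $S_{v'}$ of the children $v'$ of $v$. Apply Lemma 4 from the leaves upwards. At the root,

$$\mathbb E\|u-f\|_1\le4^{H+1}\gamma\le(2n)^{O(1)}\gamma.$$

Values of $b$ and $s$ within the stated time bound make this at most $\varepsilon^2/64$. Lemma 1 and Jensen's inequality finish the proof. ■

For $w=0$, this learns completely separable preferences under product distributions. We now show that both the distributional hypothesis and completeness matter.

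**Proposition 1** *Let $k\ge3$, and let $\Phi(a)$ list the values at $a\in\{0,1\}^k$ of all Boolean functions of each triple of bits, so that $n=256\binom k3$. Every linear order on the image of $\Phi$ extends to a completely separable linear order on $\{0,1\}^n$.*

*Proof:* Let $L$ be spanned by the vectors $\Phi(a)-\Phi(a')$. A vector $v\in L$ lists the masses that a signed measure of total mass 0 gives to the events depending on three bits. If $v\in T$, every marginal on at most three bits is therefore zero or a difference of two unit point masses.

If moreover $v\ne0$, some bit $i$ has a nonzero marginal. The marginals on the pairs $\{i,j\}$ then define $a,a'$ such that the marginal on every triple containing $i$ is that of $\delta_a-\delta_{a'}$. In particular, all two-bit marginals are those of $\delta_a-\delta_{a'}$. By the same reasoning, a difference of two point masses is determined by its two-bit marginals, so the remaining triples agree as well. Thus $v=\Phi(a)-\Phi(a')$.

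A nonzero signed measure on at most six points has a nonzero two-bit marginal: fixing a nonconstant bit to its minority value, at most twice, isolates a point. So $v$ determines $(a,a')$, and three such vectors sum to zero only if their measures do. Summing ranks shows that this cannot happen if each $a$ is ranked above its $a'$. Apply Lemma 2. ■

**Corollary 1** *Even without noise, on binary attributes and for large $n$:*

1. *learning completely separable preferences to error below $1/20$ under arbitrary $\mu$ requires $2^{\Omega(n^{1/3})}$ examples;*
2. *learning attribute-wise separable preferences to error below $1/(20n)$ under the uniform distribution requires more than $2^{n-2}$ examples.*

*Proof:* For (1), let $\mu$ be uniform on the image of $\Phi$, padded with constant attributes, and order the image at random. After $2^{k-2}$ examples, at least half of it is unseen. Two distinct unseen alternatives are equally likely to be ordered either way. The expected error is thus at least $\frac14(\frac14-2^{-k})$.

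For (2), rank alternatives by their number of ones, and order each of the $n+1$ levels at random. The same argument, applied to unseen pairs within a level, gives error at least $\frac14\big(\frac1{4(n+1)}-2^{-n}\big)$. ■

## 5 Learning from few and corrupted examples

Merging amplifies errors by a power of $n$. To avoid this, we first reduce the number of attributes to one that depends only on $\varepsilon$. In this section $\mu$ is a product distribution.

We use two standard facts. First, a function $h$ of independent variables has an orthogonal decomposition $h=\sum_Ah_A$, where $h_A$ depends only on $x_A$ and $\mathbb E[h\mid x_S]=\sum_{A\subseteq S}h_A$ [O'Donnell, 2014, Chapter 8]. Put $W_k(h)=\sum_{|A|=k}\|h_A\|_2^2$. A *random partition* into $m$ parts places each variable uniformly and independently, so a given part contains $A$ with probability $m^{-|A|}$.

Second, let $F$ be the conditional expectation of $Y$ given some covariates. Fit $Y$ by least squares, on $s\geq2$ examples, in an $N$-dimensional space $\mathcal H$ of functions of these covariates, and clip the result $u$ to $[0,1]$. Then [Györfi *et al.*, 2002, Theorem 11.3]

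$$\mathbb E\|u-F\|_2^2\le8\min_{h\in\mathcal H}\|h-F\|_2^2+O(N\log s/s).\tag{2}$$

For an additive utility, independent symmetric perturbations largely cancel. The next two lemmas derive such a cancellation from complete separability alone.

**Lemma 5** *Let $h:\{\pm1\}^M\to[0,1]$ be coordinatewise nondecreasing, and monotone for a completely separable preference. For independent uniform $\sigma,\sigma'$, we have $\mathbb E|h(\sigma)-h(\sigma')|\le4W_1(h)^{1/4}$.*

*Proof:* We first show that $W_2\le4\sqrt{W_1}$. Let $J$ be a set of coordinates. For $j\in J$, let $q_j=\mathbb E[\sigma_jh\mid\sigma_{J^c}]\ge0$, and let $\lambda_j$ be the degree-one part of $q_j$. Hölder's inequality and the fourth-moment bound $\|\lambda_j\|_4\le3^{1/4}\|\lambda_j\|_2$ give

$$\|\lambda_j\|_2^2=\mathbb E[q_j\lambda_j]\le\|q_j\|_{4/3}\|\lambda_j\|_4\le3^{1/4}\big(\|q_j\|_1\|q_j\|_2\big)^{1/2}\|\lambda_j\|_2 .$$

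So $\|\lambda_j\|_2^2\le\sqrt3\,\|q_j\|_1\|q_j\|_2$. We have $\sum_j\|q_j\|_1^2\le W_1$, and $\sum_j\|q_j\|_2^2\le1$ by Bessel's inequality. Hence $\sum_j\|\lambda_j\|_2^2\le\sqrt{3W_1}$. For uniformly random $J$, the left side has mean $W_2/2$, which proves the claim.

Now take a random partition into $m$ parts, and pass from $\sigma$ to $\sigma'$ by redrawing one part at a time. Lemma 3 and the Cauchy–Schwarz inequality give

$$\mathbb E|h(\sigma)-h(\sigma')|\le\Big(2m\sum_{k\ge1}m^{1-k}W_k\Big)^{1/2}\le\big(2(mW_1+W_2+1/m)\big)^{1/2}.$$

Take $m=\lceil W_1^{-1/2}\rceil$, or let $m\to\infty$ if $W_1=0$. ■

**Lemma 6** *Let $\succeq$ be completely separable. Partition the attributes into $S_1,\dots,S_M$, with $M\ge2$. Let $g_j=\mathbb E[f\mid x_{S_j}]$, and let $\varphi_j$ be a function of $x_{S_j}$. Obtain $x'$ by independently redrawing each $x_{S_j}$ given $\varphi_j$. Put $\delta_j=|g_j(x)-g_j(x')|$ and $\Delta^2=\sum_j\mathbb E\delta_j^2$. Then*

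$$\big\|f-\mathbb E[f\mid\varphi_1,\dots,\varphi_M]\big\|_1\le\mathbb E|f(x)-f(x')|\le8\big(2\Delta(1+\ln M)+1/M\big)^{1/4}.$$

*Proof:* The first inequality is Jensen's. Sort $\{x_{S_j},x'_{S_j}\}$ into a pair $\pi_j=(a_j^+,a_j^-)$ with $a_j^+$ weakly preferred, breaking ties by a fixed order. The $\pi_j$ are independent. By exchangeability, we can write $x=a^\sigma$ and $x'=a^{-\sigma}$, where $\sigma\in\{\pm1\}^M$ is uniform and independent of $\pi$.

For fixed $\pi$, the function $h(\sigma)=f(a^\sigma)$ satisfies the hypotheses of Lemma 5. Going through an independent $\sigma'$ gives $\mathbb E_\sigma|h(\sigma)-h(-\sigma)|\le8W_1(h)^{1/4}$. It therefore suffices to prove

$$\mathbb E_\pi W_1(h)\le2\Delta(1+\ln M)+1/M.$$

Write $W_1(h)=\sum_jc_j^2$, where $c_j=\mathbb E_\sigma[\sigma_jh]\in[0,1]$. Note that $\mathbb E[c_j\mid\pi_j]=\delta_j/2$.

Let $y^j$ be the alternative that takes $a_j^+$ on $S_j$ and $a_k^-$ on every other $S_k$. Let $R_j$ be the number of indices $k$, including $j$, with $y^k\succeq y^j$. These ranks have three properties.

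- Since $\succeq$ is a complete preorder, $\sum_j1/R_j\le1+\ln M$.
- If $y^k\succeq y^j$ with $k\ne j$, then $a_k^+a_j^-$ is weakly preferred to $a_k^-a_j^+$ in every context, so $c_k\ge c_j$. Hence $R_jc_j^2\le W_1(h)\le1$.
- Whether $y^k\succeq y^j$ depends only on $\pi_j$ and $\pi_k$. So, given $\pi_j$, the rank $R_j$ is a sum of independent indicators.

Let $\bar R_j=\mathbb E[R_j\mid\pi_j]$. Given $\pi_j$, we have $R_j\ge\bar R_j/(16\ln M)$ except with probability $M^{-2}$. This is trivial if $\bar R_j\le16\ln M$. Otherwise it follows from the Chernoff bound $\Pr(R_j<\bar R_j/2\mid\pi_j)\le e^{-\bar R_j/8}$. Using $c_j^2\le c_j/\sqrt{R_j}$, we get

$$\mathbb E[c_j^2\mid\pi_j]\le2\delta_j\sqrt{\ln M/\bar R_j}+M^{-2}.$$

By Jensen's inequality, $\sum_j\mathbb E[1/\bar R_j]\le\sum_j\mathbb E[1/R_j]\le1+\ln M$. Sum over $j$ and apply the Cauchy–Schwarz inequality. ■

**Theorem 3** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1/2$, every completely separable preference can be learned to expected error $\varepsilon$ under every product distribution, from at most $nd\,\varepsilon^{-C}$ examples and in time $\mathrm{poly}(n,d,1/\varepsilon)$. This holds for all response models and for $\eta\le\varepsilon^C$.*

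*Proof:* Let $m\ge2$ be a power of two, let $M=m^{23}$, and assume that $\eta\le1/M$. The algorithm has three phases, each using fresh examples.

*Phase 1: additive summaries.* From $ndM$ examples, compute the table $\beta_i$ of each attribute $x_i$. Partition the attributes at random into $S_1,\dots,S_M$, and set

$$\ell_j(x)=\sum_{i\in S_j}\beta_i(x_i),\qquad\varphi_j=\lfloor M\ell_j\rfloor\bmod2M.$$

With the notation of Lemma 6, let $\theta_j=g_j-\ell_j$. By orthogonality,

$$\sum_j\operatorname{Var}\theta_j=\sum_j\ \sum_{A\subseteq S_j,\ |A|\ge2}\|f_A\|_2^2+\sum_i\operatorname{Var}\big(\mathbb E[f\mid x_i]-\beta_i\big).$$

The first term has expectation at most $1/M$. For the second, $\sum_i\operatorname{Var}\mathbb E[f-r\mid x_i]\le\|f-r\|_2^2\le\eta$, and (1) gives $\sum_i\mathbb E\|\mathbb E[r\mid x_i]-\beta_i\|_2^2\le2/M$. The total therefore has expectation at most $1/M+2\eta+4/M\le7/M$.

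Since $\varphi_j(x)=\varphi_j(x')$, the number $\ell_j(x)-\ell_j(x')$ is within $1/M$ of an even integer. Since $g_j(x)-g_j(x')\in[-1,1]$, its distance to the even integers is $\delta_j$. Hence $\delta_j\le1/M+|\theta_j(x)-\theta_j(x')|$, and $\mathbb E\delta_j^2\le2/M^2+4\operatorname{Var}\theta_j$. The expectation of $\Delta^2$ is thus at most $30/M$.

Let $F=\mathbb E[Y\mid\varphi_1,\dots,\varphi_M]$. Lemma 6 and $\eta\le1/M$ give

$$\mathbb E\|f-F\|_1=O(M^{-1/9}).\tag{3}$$

*Phase 2: low-degree summaries.* The $\varphi_j$ are $M$ independent variables with at most $2M$ values each. Partition them at random into $m$ clusters. In each cluster, regress $Y$ on the indicators of the joint values of at most four of its variables, using $M^9$ examples. There are $O(M^8)$ such indicators. Clip the result to $[0,1]$ and round it to multiples of $1/M$.

Let $U$ be the set of attributes underlying a cluster. The conditional expectation of $Y$ given the variables of the cluster is $F_U=\mathbb E[F\mid x_U]$. Its part of degree at least five in these variables has expected squared norm at most $m^{-5}$. Also, $\|F_U-\mathbb E[f\mid x_U]\|_1\le\|F-f\|_1$. By (2) and (3), we have obtained an estimate on $U$ with expected deviation

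$$O\big(m^{-5/2}+\sqrt{\log M/M}+M^{-1/9}\big)=O(m^{-5/2}).$$

*Phase 3: merging.* Merge the $m$ estimates along a complete binary tree, using Lemma 4 with $K=\emptyset$, $b=M$ and $s=M^4$. Then $\gamma=O(1/M)$. Each of the $\log_2m$ levels multiplies the bound on the expected deviation by 4 and adds $\gamma$. The output satisfies

$$\mathbb E\|u-f\|_1=O(m^2\cdot m^{-5/2})=O(m^{-1/2}).$$

By Lemma 1, its expected error is $O(m^{-1/4})$. Take $m=\Theta(\varepsilon^{-4})$. The number of examples is $ndM+O(mM^9)$. ■

The dependence on $n$ is optimal: each label carries one bit, and the utilities $\sum_i\pm x_i$ already include $2^{\Omega(n)}$ preferences that pairwise disagree on a constant fraction of pairs.

Phase 1 also gives a structural statement. The Borda score of any completely separable preference is within $O(M^{-1/9})$ in $L_1$ of a function of $M$ additive utilities on disjoint sets of attributes, whatever $n$ and $d$ are.

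Finally, for fixed accuracy, a dependency graph need not be known and may have large treewidth.

**Proposition 2** *Suppose that the preference is $G$-separable for an unknown graph of chromatic number at most $\kappa$. Under a product distribution, it can be learned to expected error $\varepsilon$ in time $(nd)^{O(\kappa^2/\varepsilon^8)}$, provided that $\eta$ is at most a sufficiently small constant times $\varepsilon^4$.*

*Proof:* Obtain $x'$ by redrawing each attribute with probability $1/k$, one colour class at a time. Once the other attributes are fixed, the preference on a colour class is completely separable. By Lemma 3 and the orthogonal decomposition, each class changes $f$ by at most $k^{-1/2}$ in expected absolute value. Therefore

$$\sum_{j>k}W_j(f)\le2\sum_j\big(1-(1-1/k)^j\big)W_j(f)=\mathbb E(f(x)-f(x'))^2\le\kappa/\sqrt k.$$

Take $k=\Theta(\kappa^2/\varepsilon^8)$, regress $Y$ on the indicators of assignments to at most $k$ attributes, and apply (2) and Lemma 1. ■

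## 6 Related work

Completely separable orders on binary attributes are also studied as qualitative probability orders [Kraft *et al.*, 1959] and as Boolean term orders [Maclagan, 1999]. Their description by ternary vectors is standard [Fishburn, 1996]. Lemma 2 is a version of the familiar device of breaking the ties of an additive order non-additively; see, for instance, [Conder and Slinko, 2004]. Echenique [2014] and Cherchye *et al.* [2015] prove NP-completeness of testing consumption data for the separability of one given group of goods. We know of no earlier determination of the complexity of testing complete separability.

Efficient learning has usually relied on a representation or on special examples. There are results for lexicographic orders [Schmitt and Martignon, 2006], for linear utilities [Ge *et al.*, 2024], and for classes of set functions such as submodular ones, on pairs whose values are well separated [Balcan *et al.*, 2016]. CP-nets have been learned from restricted comparisons or from queries [Dimopoulos *et al.*, 2009; Koriche and Zanuttini, 2010; Alanazi *et al.*, 2020]. The general algorithm for monotone Boolean functions under product distributions takes time $2^{\tilde O(\sqrt n/\varepsilon)}$ [Bshouty and Tamon, 1996].

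Several of our tools have precedents. Grouping partial assignments by their conditional expectation comes from monotone branching programs [Meka and Zuckerman, 2013], and Gopalan *et al.* [2012] use this idea to learn functions of halfspaces with membership queries. Random partitions appear in Peres' [2004] proof that halfspaces are noise stable. Proposition 2 follows the route from noise stability to regression of Klivans *et al.* [2004]. The bound on $W_2$ in Lemma 5 is a weak form of an inequality of Talagrand [1996]. Borda scores are a standard tool under monotone response models [Chatterjee and Mukherjee, 2019].

## 7 Conclusion and further work

Complete separability is provably intractable to test on arbitrary examples. Yet under product distributions it suffices for polynomial-time prediction, with the same linear dependence of the sample size on $n$ as for additive utilities. The independence of single attributes does not suffice.

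Theorem 2 and Proposition 2 address Lang and Mengin's question about dependency graphs when independence is required of all sets of attributes. This is a stronger requirement than agreeing with a CP-net on the same graph.

Three questions remain. The exponent $C$ given by our proof of Theorem 3 is very large, and the true dependence on $\varepsilon$ is unknown. Our output predicts well but need not itself be completely separable; we do not know whether this can be enforced in polynomial time. Lastly, it is open whether the guarantee of Theorem 2 can be obtained when the graph is not given.
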